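# The Near-Miss Correction and Confidence Intervals After Variable Selection in Regression: Backward Deletion and the Lasso with X Fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data are used to choose the variables in a regression, the classical confidence intervals for the chosen equation are no longer valid. The usual repairs either widen the intervals around the least squares estimate or condition on all but one direction in the data. We show that with $M$ candidate variables, both can lengthen an interval by a factor of order $\sqrt M$, even in a well-conditioned design.

For backward deletion, and for the lasso at a fixed penalty, a logarithmic factor is enough. We assume a fixed design and normal errors of known variance. Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the selected columns, scaled to unit length. A correction computed from the variables that were nearly dropped gives intervals of order $\lambda^{-1}\log(M/\delta)$ times the classical length, at any fixed confidence level. They are valid conditionally on the history of the selection, apart from histories of total probability at most $\delta$. No sparsity, signal strength, sample splitting or added noise is required. In the worst case a factor $\sqrt{\log M}$ cannot be avoided.

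The same correction estimates the model errors of a whole backward deletion sequence from one run. In a well-conditioned linear model whose mean vector has squared length $O(M\sigma^2)$, the expected maximum error is $O(\sigma^2\sqrt M\log^2M)$.

**Key Words:** variable selection, backward deletion, lasso, post-selection inference, degrees of freedom.

## 1. INTRODUCTION

An analyst runs a variable selection program and keeps one equation. Two questions follow:

(a) How accurate are its coefficients?

(b) How well does it predict?

Breiman (1992) introduced the little bootstrap to answer the second. In his Section 8.1 he took up the first. He identified the right target: the coefficients of the true mean projected on the selected variables. He asked for the distribution of the estimation errors given the selection, and judged that estimating it was too hard to be worthwhile. Leeb and Pötscher (2006) later proved that such conditional distributions cannot be estimated uniformly well.

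Valid intervals have since been obtained in three main ways.

The first keeps the least squares estimate as the center and widens the interval enough to cover every submodel (Berk et al. 2013; Bachoc, Blanchard and Neuvial 2018), or every plausible one (Zrnic and Fithian 2024).

The second, the polyhedral method, conditions on the selection and on all of the data except one linear statistic (Lee et al. 2016; Tibshirani et al. 2016). Rügamer and Greven (2018) give a version covering backward deletion. Coverage is exact, but the expected length can be infinite (Kivaranovic and Leeb 2021). Hybrid intervals cap the length at that of a widened interval (Andrews, Kitagawa and McCloskey 2024).

The third selects on noisy or partial data (Tian and Taylor 2018; Rasines and Young 2023). It gives short intervals, but for an equation different from the one that the program selects on the actual data.

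Our concern, like Breiman's, is with problems in which many variables are close to the line between being kept and being dropped. We ask whether intervals of nearly classical length exist for the equation actually selected. For backward deletion and the lasso they do, provided the selected columns are well conditioned. We know of no earlier bound of logarithmic order for either procedure at this level of generality.

### 1.1 Notation and criteria

The data are
$$y=\mu^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_N).$$
The vector $\mu^*$ is arbitrary and $\sigma$ is known, unless we say otherwise. The design $X$ is fixed and has columns $x_1,\dots,x_M$ of unit length. The inner product is written $(\cdot\,,\cdot)$, and $C$ denotes an absolute constant.

For a set $\zeta$ of linearly independent columns, put $G_\zeta=X_\zeta^tX_\zeta$. Let $\lambda(\zeta)\le1$ be its smallest eigenvalue. This is observable, and it is at least the smallest eigenvalue of $X^tX$. Write
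$$y=X_\zeta b+r,$$
where $b$ is the least squares coefficient vector and $r$ is the residual. The target is
$$\beta^*(\zeta)=G_\zeta^{-1}X_\zeta^t\mu^*.$$
The classical standard error for $a^t\beta^*(\zeta)$ is
$$\operatorname{se}(a)=\sigma\,(a^tG_\zeta^{-1}a)^{1/2}.$$
We judge an interval by its coverage given the selection, and by its length in units of $\operatorname{se}(a)$.

### 1.2 Organization and results

Section 2 gives a well-conditioned design in which widened intervals and polyhedral intervals are both at least of order $\sqrt M$ standard errors long.

Section 3 shows that, given its history, backward deletion acts on the surviving coefficients as hard thresholding, with one observable threshold per variable. This holds in every design of full column rank. The lasso is known to have the same structure.

Section 4 contains the correction and the main theorem. For any rule with this structure, it gives intervals of order $\log(M/\delta)/\lambda(\zeta)$ standard errors, conditionally valid outside a set of probability $\delta$. Section 5 shows that a power of $\log M$ and an exceptional set are both needed.

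Section 6 returns to question (b), for backward deletion in the linear model. The longer proofs are in the technical appendix.

## 2. WIDENING AND POLYHEDRAL CONDITIONING CAN BOTH COST $\sqrt M$

Take $n$ even, $N=M=n+1$ and $\sigma=1$. With $e_0,\dots,e_n$ the coordinate vectors, let
$$x_i=e_i\quad(1\le i\le n),\qquad x_0=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt n}\sum_{i=1}^ne_i\Big),\qquad \mu^*=3n\,x_0+n\sum_{i=1}^nx_i .$$
The smallest eigenvalue of $X^tX$ is $1-1/\sqrt2$ for every $n$. Run backward deletion until $n/2$ variables have been removed, and call the remaining set $\zeta$.

**Proposition 2.1.** *As $n\to\infty$, variable $0$ is retained with probability tending to one, and:*

*(a) Its least squares coefficient differs from $\beta_0^*(\zeta)$ by $(1+o_P(1))\sqrt{n/(3\pi)}$ standard errors. Any interval containing both numbers is at least this long.*

*(b) Consider the equal-tailed polyhedral interval for $\beta_0^*(\zeta)$ at a fixed level, conditioned on the order of deletion and the signs. Its length, divided by $\sqrt n$ standard errors, is bounded away from zero in probability.*

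Proof. See the technical appendix.

In this example the deleted variables are those with the lowest noise. Each passes a bias of order $n^{-1/2}$ to the coefficient of $x_0$, and the biases add. Widening pays for the sum. The polyhedral method does adjust for it, but in effect uses only the one variable nearest to deletion. The remedy is to use all the variables that are near deletion.

## 3. ORTHANT RULES

Suppose a selection rule reports a label from a finite set. The label specifies a set $\zeta$ of linearly independent columns, signs $s_m$ for $m\in\zeta$, and possibly more.

**Definition 3.1.** *The rule is an orthant rule if, for each label, there are a measurable set $R$ and measurable functions $u_m$ such that, apart from a null set, the label is reported exactly when*
$$r\in R\qquad\text{and}\qquad s_mb_m>u_m(r)\quad\text{for all }m\in\zeta .$$

The **history** $\mathcal F$ consists of the label and $r$. We call $u_m$ the **threshold** of variable $m$, and
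$$g_m=s_mb_m-u_m$$
its **margin**. For a fixed $\zeta$, the vectors $b$ and $r$ are independent. Therefore
$$b\mid\mathcal F\ \sim\ N\big(\beta^*(\zeta),\sigma^2G_\zeta^{-1}\big)\ \text{ restricted to }\ \{s_mb_m>u_m,\ m\in\zeta\}.\tag{3.1}$$

### 3.1 Backward deletion

Let $X$ have full column rank, and start from $\zeta_M=\{1,\dots,M\}$. At dimension $j$, let $b(j)$ be the least squares coefficients on $\zeta_j$, and put $v_m(j)^2=(G_{\zeta_j}^{-1})_{mm}$. Removing variable $m$ raises the residual sum of squares (RSS) by $b_m(j)^2/v_m(j)^2$. The procedure removes the variable $m_j$ attaining
$$\tau_j=\min_{m\in\zeta_j}|b_m(j)|/v_m(j).$$
Ties have probability zero. As the label at dimension $J$, take the signs of $b(M)$ and the list $m_M,\dots,m_{J+1}$.

**Theorem 3.2.** *In any design of full column rank, backward deletion to dimension $J$ is an orthant rule with thresholds $u_m\ge0$. The margins are $|b_m(M)|$ if $J=M$, and otherwise*
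$$g_m=\min_{J<j\le M}\big\{|b_m(j)|-\tau_jv_m(j)\big\}.\tag{3.2}$$
*It is also an orthant rule if it stops at the first dimension $J$ with $\tau_J>c_J$, where $c_J$ is a function of the residual sums of squares computed so far. The thresholds are then $\max\{u_m,c_Jv_m(J)\}$.*

The second form includes stopping by F-to-delete, and stopping when AIC or BIC first fails to improve.

Proof. Put $\Theta=G_{\zeta_j}^{-1}$. Removing $m_j$ changes the coefficient of a surviving variable $m$ by $-b_{m_j}(j)\,\Theta_{m m_j}/\Theta_{m_jm_j}$. By the Cauchy–Schwarz inequality,
$$|b_m(j-1)-b_m(j)|\le\tau_jv_m(j)<|b_m(j)|.\tag{3.3}$$
So a surviving coefficient never changes sign. This observation is due to Leamer (1975).

Fix a label. By (3.3), and apart from ties, it is reported exactly when $s_mb_m(M)>0$ for all $m$ and
$$s_mb_m(j)>v_m(j)\,\frac{|b_{m_j}(j)|}{v_{m_j}(j)}\qquad\text{for } J<j\le M,\ \ m\in\zeta_{j-1}.\tag{3.4}$$

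Write $y=X_{\zeta_J}b+r$. Every $\zeta_j$ with $j\ge J$ contains $\zeta_J$. Hence $b_m(j)$ is a function of $r$ alone when $m\notin\zeta_J$, and equals $b_m$ plus a function of $r$ when $m\in\zeta_J$.

The conditions with $m\notin\zeta_J$ therefore restrict only $r$. Each condition with $m\in\zeta_J$ is a lower bound on $s_mb_m$ depending only on $r$. The largest of these bounds is $u_m$, and the smallest slack is the stated margin. For $J<M$, (3.3) at $j=J+1$ gives $|b_m(J)|\ge g_m$, so $u_m\ge0$. For $J=M$ we have $u_m=0$.

Under the stopping rule, the added conditions $\tau_j\le c_j$ for $j>J$ involve only $r$. The condition $\tau_J>c_J$ says that $s_mb_m>c_Jv_m(J)$ for every $m\in\zeta_J$, and $c_J$ is a function of $r$. ∎

The margins are thus running minima of quantities that the deletion program already computes.

### 3.2 The lasso

Minimize $\frac12\|y-X\beta\|^2+\gamma\|\beta\|_1$ for a fixed $\gamma>0$. Here $M>N$ is allowed. Assume the columns are in general position, so that the solution is unique and its active columns are linearly independent (Tibshirani 2013).

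By the optimality conditions, the active set is $\zeta$ with signs $s$ exactly when
$$s_m\big(b-\gamma G_\zeta^{-1}s\big)_m>0\quad(m\in\zeta),\qquad \big|(x_m,\ r+\gamma X_\zeta G_\zeta^{-1}s)\big|\le\gamma\quad(m\notin\zeta).$$
This is the description used by Lee et al. (2016). It shows that the lasso is an orthant rule. Its margins are the absolute values of the nonzero lasso coefficients.

## 4. THE NEAR-MISS CORRECTION

Let $p_m$ be the conditional density of $g_m$ at zero, given $\mathcal F$. The formula for the mean of a truncated normal vector (Tallis 1961), applied to (3.1), gives
$$E(b\mid\mathcal F)-\beta^*(\zeta)=\sigma^2G_\zeta^{-1}(s_mp_m)_{m\in\zeta}.\tag{4.1}$$

Only one observation of $g_m$ is available, so $p_m$ cannot be estimated consistently. But it can be estimated with very small bias and moderate variance. In a linear combination, biases add while nearly independent errors partly cancel. So it pays to trade the first for the second.

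The procedure is as follows.

i) Choose $0<\delta<1$, and set
$$k=\lceil6\log(8M/\delta)\rceil,\qquad h=\sigma\sqrt k/5 .$$

ii) With $P_i$ the Legendre polynomials, define
$$W(g)=\frac1h\sum_{i=0}^{k-1}(2i+1)P_i(1-2g/h)\quad\text{for }0\le g\le h,$$
and $W(g)=0$ otherwise.

iii) Run the selection rule once. Record $b$, the signs and the margins.

iv) Compute
$$\tilde\beta=b-\sigma^2G_\zeta^{-1}\big(s_mW(g_m)\big)_{m\in\zeta}.\tag{4.2}$$

Only variables with margin at most $h$ enter the correction. These are the near misses.

Legendre kernels are standard in density estimation (Tsybakov 2009). For independent observations, the use of a density estimate to remove selection bias is familiar from empirical Bayes work (Zhang 2005; Efron 2011). Here the coefficients are dependent, each has its own threshold, and there is no prior. The dependence is controlled by a transport argument adapted from Ascolani, Lavenant and Zanella (2024).

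**Theorem 4.1.** *Let the errors be independent $N(0,\sigma^2)$ with $\sigma$ known. Take any design with $M$ unit columns, any mean $\mu^*$, and any orthant rule. There is a set $\Gamma$ of histories, possibly depending on $\mu^*$, with $P(\Gamma)\ge1-\delta$, on which the following holds. For every vector $a$ determined by the history, the error $e=a^t(\tilde\beta-\beta^*(\zeta))$ satisfies*

$$\text{(a)}\qquad |E(e\mid\mathcal F)|\le\sqrt{\delta/\lambda(\zeta)}\ \operatorname{se}(a),$$

$$\text{(b)}\qquad E(e^2\mid\mathcal F)^{1/2}\le\frac{4k}{\lambda(\zeta)}\operatorname{se}(a),$$

$$\text{(c)}\qquad P\Big(|e|>\frac{6k^{3/2}x}{\lambda(\zeta)}\operatorname{se}(a)\ \Big|\ \mathcal F\Big)\le2\exp(-x^2/2)\quad\text{for all }x>0 .$$

Proof. See the technical appendix.

By (b) and Chebyshev's inequality, the interval
$$a^t\tilde\beta\ \pm\ \frac{4k}{\lambda(\zeta)\sqrt\alpha}\operatorname{se}(a)\tag{4.3}$$
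has conditional coverage at least $1-\alpha$ on $\Gamma$. Its overall coverage is at least $1-\alpha-\delta$. The vector $a$ can pick out one coefficient, a contrast, or the prediction of the reduced model at a new point.

In the example of Section 2, take $\delta=1/M$. Then (4.3) is $O(\log M)$ standard errors long, compared with at least order $\sqrt M$ for the two methods examined there.

The dimension is often chosen after looking at the whole deletion sequence. That case is covered too.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $X$ have full column rank, and compute (4.2) at every dimension of backward deletion. With probability at least $1-\alpha-\delta$, every corrected coefficient of every submodel $\zeta_J$ lies within*
$$\frac{6k^{3/2}}{\lambda(\zeta_J)}\sqrt{2\log(2M^2/\alpha)}$$
*standard errors of its target.*

Proof. The appendix shows that one event of probability at least $1-\delta$ serves as $\Gamma$ for all $J$. Apply (c) to the at most $M^2$ coefficients and add the probabilities. ∎

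For fixed $\alpha$ and $\delta$, the multiplier is $O(\log^2M)/\lambda(\zeta_J)$. The intervals remain valid whether $J$ is then chosen by $C_p$, by the little bootstrap, or by inspection.

### 4.1 What if $\sigma$ is estimated?

Suppose $X$ has full column rank, $N>M$, and $\mu^*$ is in the column space of $X$. Let $H$ be the projection on that space. The full model estimate $\hat\sigma^2$ is a function of $r$, and so is part of the history.

Use $h=\hat\sigma\sqrt k/10$. When $\sigma/2\le\hat\sigma\le2\sigma$, the proof of Theorem 4.1 applies, with the constants $4$ and $6$ multiplied by at most four.

Replacing the factor $\sigma^2$ in (4.2) by $\hat\sigma^2$ then changes $a^t\tilde\beta$ by at most
$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\,\Big(|e|+\frac{\|H\varepsilon\|}{\sigma}\operatorname{se}(a)\Big).$$
The first factor is $O_P((N-M)^{-1/2})$, and $\|H\varepsilon\|/\sigma=O_P(\sqrt M)$. So if $N-M$ is at least proportional to $M$, the order of the error in probability is unchanged.

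## 5. HOW MUCH ROOM IS LEFT?

**Proposition 5.1.**

*(a) Let $X=I$ and run backward deletion down to one variable. There is an $\alpha_0>0$ such that, for all large $M$, any interval that is never longer than $\frac12\sqrt{\log M}$ standard errors misses the selected coefficient with probability at least $\alpha_0$ for some $\mu^*$.*

*(b) Let $N=M=1$ and keep the variable when $|b|>\sigma$. If $\alpha<1/2$, no interval of bounded length has conditional coverage at least $1-\alpha$ for all means and all histories in which the variable is kept.*

Proof. Take $\sigma=1$. Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

(a) The selected variable has the largest $|y_m|$. Define $q$ by $\bar\Phi(q)=1/M$, so that $q\sim\sqrt{2\log M}$. Draw the means independently from $\{0,q/2\}$, with odds $\varphi(q)/\varphi(q/2)$ on the value $q/2$.

Then $P(|y_m|\ge q)\le C/M$, and $P(q\le y_m\le q+1/q)\ge1/(CM)$. So with probability bounded away from zero, the selected $y_m$ lies in $[q,q+1/q]$. There the posterior odds on $q/2$ are $\exp\{q(y_m-q)/2\}$, which is between $1$ and $2$. An interval shorter than $q/2$ omits one of the two values. It therefore misses with posterior probability at least $1/3$.

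(b) Condition on $b>1$, and let the mean $\beta$ tend to $-\infty$. For any fixed $\ell$, the density of $|\beta|(b-1)$ tends to the standard exponential density under both $\beta$ and $\beta-\ell$. The two conditional laws thus merge in total variation. An interval shorter than $\ell$ cannot contain both means, so the two coverage probabilities sum to at most $1+o(1)$. ∎

For well-conditioned designs, at fixed small $\alpha$ and $\delta$, the best worst-case multiplier therefore lies between the orders $\sqrt{\log M}$ and $\log M$.

## 6. X-FIXED PREDICTION ERROR FROM ONE RUN

Let $X$ have full column rank, let $\lambda$ be the smallest eigenvalue of $X^tX$, and let $\mu^*$ lie in the column space of $X$. Write $\hat\mu_J$ for the least squares fit on the backward deletion submodel $\zeta_J$, and $\mathrm{RSS}_J$ for its residual sum of squares. Its model error is
$$\mathrm{ME}_J=\|\hat\mu_J-\mu^*\|^2 .$$
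The X-fixed prediction error is $\mathrm{ME}_J+N\sigma^2$.

Breiman argued that a low-bias estimate of $\mathrm{ME}_J$ has to generate alternative deletion sequences. The margins make this unnecessary. Using the thresholds and margins at dimension $J$, and the kernel with $\delta=1/2$, put
$$d_J=J+\sum_{m\in\zeta_J}u_mW(g_m),\qquad \widehat{\mathrm{ME}}_J=\mathrm{RSS}_J-\mathrm{RSS}_M+\sigma^2(2d_J-M).$$
With $J$ in place of $d_J$, this is the $C_p$ estimate.

**Theorem 6.1.** *In this setting, with normal errors, $\sigma$ known and $M\ge2$:*

*(a) The bias of the $C_p$ estimate is exactly $-2\sigma^2E\sum_{m\in\zeta_J}u_mp_m$. It is never positive.*

*(b) The corrected estimate satisfies*
$$E\max_{0\le J\le M}\big|\widehat{\mathrm{ME}}_J-\mathrm{ME}_J\big|\le\frac{C\log^2M}{\lambda}\ \sigma\sqrt{\|\mu^*\|^2+M\sigma^2}.$$
*Consequently, if $\hat J$ minimizes $\widehat{\mathrm{ME}}_J$, then $E\,\mathrm{ME}_{\hat J}$ exceeds $E\min_J\mathrm{ME}_J$ by at most twice this bound.*

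Proof. See the technical appendix.

With a fixed $R^2$, a fixed number of cases per variable and $\lambda$ bounded below, the bound is $O(\sigma^2\sqrt M\log^2M)$. Breiman's benchmark was a replicate data set, which has error of order $\sigma^2\sqrt M$ for the full model. In this regime one run on the original data comes within a factor $\log^2M$ of that benchmark.

Boundary terms like those in (a) were found for hard thresholding by Tibshirani (2015), and in a general form by Mikkelsen and Hansen (2018). The latter also estimate them from one solution path for least squares after the lasso. Among methods that add noise, Tian (2020) obtains rates under a bound on the size of the selected models. Oliveira, Lei and Tibshirani (2024) obtain exact unbiasedness for the risk at an inflated noise level.

## 7. CONCLUSIONS

Backward deletion and the lasso leave a usable record of how close each retained variable came to being dropped. With normal errors and well-conditioned selected columns, that record is enough to remove nearly all of the selection bias, at a logarithmic cost in standard error. The conditional distribution that Breiman asked about does not have to be estimated.

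These results concern orders of magnitude. The constants in Theorem 4.1 are large, and the stated multipliers fall below $\sqrt M$ only for very large $M$. We have run no simulations. We have not determined the exact power of $\log M$ or the best dependence on $\lambda(\zeta)$. Forward selection and best subsets are not covered.

## Technical Appendix

Rescale so that $\sigma=1$. We use two standard facts.

The first is that $\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$.

The second is that restricting a normal law to a convex set does not increase the variance of a linear function (Brascamp and Lieb 1976).

Call a variable $Z$ *sub-Gaussian with parameter $\kappa$* if $\log E\exp\{t(Z-EZ)\}\le t^2\kappa^2/2$ for all $t$. By Hölder's inequality, parameters add under addition, whatever the dependence.

### A product inequality

**Lemma A1.** *Let $G$ be positive definite, with unit diagonal and smallest eigenvalue $\lambda$. Let $\pi$ be a normal law with covariance $G^{-1}$, restricted to a product of half-lines. If $b\sim\pi$ and the $f_m$ are bounded and measurable, then*
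$$\log E\exp\sum_mf_m(b_m)\ \le\ \lambda\sum_m\log E\exp\{f_m(b_m)/\lambda\}.\tag{A1}$$
*Consequently*
$$\operatorname{Var}\sum_mf_m(b_m)\le\lambda^{-1}\sum_m\operatorname{Var}f_m(b_m),$$
*and the sum is sub-Gaussian with parameter $(\lambda^{-1}\sum_m\sup f_m^2)^{1/2}$.*

Proof. We follow the triangular transport method of Ascolani, Lavenant and Zanella (2024).

On its support, $\pi$ has density proportional to $\exp(-U)$, where $U$ is quadratic with Hessian $G$. Let $\nu$ have density proportional to $\exp\sum f_m$ with respect to $\pi$. Write $\mathrm{KL}$ for relative entropy, and $\nu_m,\pi_m$ for the $m$th marginals.

Let $T$ be the Knothe–Rosenblatt map carrying $\pi$ to $\nu$, obtained by matching successive conditional quantiles. Then $T_m$ depends only on $b_1,\dots,b_m$. As a function of $b_m$ it is an increasing bijection of the $m$th half-line. It is locally bi-Lipschitz, because the conditional densities are locally bounded above and below.

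Put $D=T(b)-b$ and
$$A_m=E\big[D_m\,\partial_mU(b)-\log\partial_mT_m(b)\big].$$
These expectations are finite, since $\pi$, $\nu$ and their marginals have finite second moments and entropies. A change of variables gives
$$\mathrm{KL}(\nu\,\|\,\pi)=E\Big[U(T(b))-U(b)-\sum_m\log\partial_mT_m\Big]=\sum_mA_m+\tfrac12E\,D^tGD.\tag{A2}$$

Now move only coordinate $m$, replacing $b_m$ by $b_m+tD_m$ with $0<t\le1$. The support is a product, so this maps it onto itself. Call the resulting law $\nu_{m,t}$. Since $G_{mm}=1$ and the logarithm is concave,
$$0\le\mathrm{KL}(\nu_{m,t}\,\|\,\pi)=E\Big[tD_m\partial_mU+\tfrac12t^2D_m^2-\log(1-t+t\,\partial_mT_m)\Big]\le tA_m+\tfrac12t^2ED_m^2 .$$
Dividing by $t$ and letting $t\to0$ shows that $A_m\ge0$.

At $t=1$, the $m$th marginal of $\nu_{m,1}$ is $\nu_m$. Hence $\mathrm{KL}(\nu_m\|\pi_m)\le A_m+\frac12ED_m^2$. Using (A2), $\lambda\le1$ and $D^tGD\ge\lambda\|D\|^2$, we get
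$$\lambda\sum_m\mathrm{KL}(\nu_m\,\|\,\pi_m)\le\mathrm{KL}(\nu\,\|\,\pi).$$

The left side of (A1) equals $\sum_mE_\nu f_m-\mathrm{KL}(\nu\|\pi)$. It is therefore at most
$$\lambda\sum_m\big[E_\nu f_m/\lambda-\mathrm{KL}(\nu_m\,\|\,\pi_m)\big].$$
By Jensen's inequality, the $m$th bracket is at most $\log E\exp(f_m/\lambda)$. This proves (A1).

Finally, apply (A1) to $t(f_m-Ef_m)$. Letting $t\to0$ gives the variance bound. Hoeffding's lemma gives the sub-Gaussian bound. ∎

### One margin at a time

Put $\xi_m=(x_m,\varepsilon)$ for $m=1,\dots,M$. Before any conditioning, each $\xi_m$ is standard normal. Define
$$\Xi=\max_{m\le M}|\xi_m|,\qquad \Psi=(1+\Xi)\,I(\Xi>\sqrt k).$$
Summing normal tail integrals over $m$ gives
$$E\Psi\le2M\exp(-k/2),\qquad E\Psi^2\le CMk\exp(-k/2).\tag{A3}$$
The bound involves only the $M$ columns, and no union over submodels is taken.

**Lemma A2.** *For an orthant rule, let $0<h\le\sqrt k/5$ be determined by the history, and put $L=k^2/h$. Then $|W|\le L$, and for each $m\in\zeta$,*
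$$E(s_m\xi_m\mid\mathcal F)=p_m,\qquad E(\xi_mb_m\mid\mathcal F)=1+u_mp_m,\tag{A4}$$
$$\big|E(W(g_m)\mid\mathcal F)-p_m\big|\le2k^{3/2}\exp(-k/2)+2k\,E(\Psi\mid\mathcal F),\tag{A5}$$
$$E(W(g_m)^2\mid\mathcal F)\le L\big(1+\sqrt k+E(\Psi\mid\mathcal F)\big).\tag{A6}$$

Proof. The polynomials $P_i(1-2g/h)$ are orthogonal on $[0,h]$, with squared norms $h/(2i+1)$. They are bounded by one and equal one at $g=0$. It follows that $\int WQ=Q(0)$ for every polynomial $Q$ of degree less than $k$, and that
$$|W|\le L,\qquad \int W^2=L,\qquad\int|W|\le k .$$

Condition on $\mathcal F$ and on the coordinates of $b$ other than $b_m$. We have $(\xi_l)_{l\in\zeta}=G_\zeta(b-\beta^*(\zeta))$, and $G_\zeta$ has unit diagonal. So $s_m\xi_m=\theta+g_m$, where $\theta$ is fixed by the conditioning and $\theta\le\Xi$. By (3.1), the density of $g_m$ is
$$f(g)=\varphi(\theta+g)/\bar\Phi(\theta),\qquad g\ge0 .$$

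Integration gives $\int(\theta+g)f=f(0)$ and $\int g(\theta+g)f=1$. Also $\xi_mb_m=(\theta+g_m)(u_m+g_m)$ and $p_m=E(f(0)\mid\mathcal F)$. This proves (A4).

Next, $\sup f\le1+\max(\theta,0)\le1+\sqrt k+\Psi$. This proves (A6).

For (A5), let $Z$ be standard normal. Fourier inversion gives
$$\sup|\varphi^{(k)}|\le\frac{E|Z|^k}{\sqrt{2\pi}}\le\sqrt{\frac{k!}{2\pi}} .$$
So on $[0,h]$, the function $\varphi(\theta+g)$ differs from its Taylor polynomial of degree $k-1$ by at most
$$\frac{h^k}{\sqrt{2\pi\,k!}}\le\frac{\exp(-k)}{\sqrt{2\pi}} .$$
Here we used $k!\ge k^k\exp(-k)$ and $h\le\sqrt k/5$. Therefore
$$\Big|\int Wf-f(0)\Big|\le\frac{k\exp(-k)}{\sqrt{2\pi}\ \bar\Phi(\theta)} .$$

If $\theta\le\sqrt k$, the right side is at most $k(1+\sqrt k)\exp(-k/2)$. If $\theta>\sqrt k$, then $\sup f\le1+\Xi=\Psi$, so the left side is at most $(k+1)\Psi$. Adding the two bounds and averaging given $\mathcal F$ proves (A5). ∎

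### Proof of Theorem 4.1

Let
$$\Gamma=\big\{E(\Psi\mid\mathcal F)\le2(M/\delta)\exp(-k/2)\big\}.$$
By (A3) and Markov's inequality, $P(\Gamma)\ge1-\delta$.

The choice of $k$ gives $k\ge13$ and $\exp(-k/4)\le(\delta/8M)^{3/2}$. Also $k^{3/2}\exp(-k/4)\le3.3$. So on $\Gamma$, Lemma A2 yields
$$\big|E(W(g_m)-s_m\xi_m\mid\mathcal F)\big|\le6(M/\delta)k^{3/2}\exp(-k/2)\le\sqrt{\delta/M},\tag{A7}$$
$$E(W(g_m)^2\mid\mathcal F)\le2\sqrt k\,L.\tag{A8}$$

Fix a history in $\Gamma$ and work conditionally on it. Write $\lambda=\lambda(\zeta)$, $\operatorname{se}=\operatorname{se}(a)$ and $c=G_\zeta^{-1}a$. Then $c^tG_\zeta c=\operatorname{se}^2$, so $\|c\|\le\operatorname{se}/\sqrt\lambda$. The error is
$$e=S_1-S_2,\qquad S_1=\sum_{m\in\zeta}c_m\xi_m=a^t(b-\beta^*(\zeta)),\qquad S_2=\sum_{m\in\zeta}c_ms_mW(g_m).$$

By (A7), the mean of $e$ is at most $\sqrt{\delta/M}\,\sum|c_m|\le\sqrt\delta\,\|c\|$ in absolute value. This proves (a).

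Any exponential tilt of (3.1) by $S_1$ is again a normal law with covariance $G_\zeta^{-1}$ restricted to the same orthant. Under each tilt the variance of $S_1$ is at most $\operatorname{se}^2$. These variances are the second derivatives of its log moment generating function. So $S_1$ is sub-Gaussian with parameter $\operatorname{se}$.

By Lemma A1 and (A8), the variance of $S_2$ is at most
$$2\sqrt k\,L\,\|c\|^2/\lambda\le2\sqrt k\,L\operatorname{se}^2/\lambda^2 .$$
By the same lemma, $S_2$ is sub-Gaussian with parameter $L\|c\|/\sqrt\lambda\le L\operatorname{se}/\lambda$.

With $h=\sqrt k/5$ we have $L=5k^{3/2}$. Adding the bias and the two standard deviations bounds the root mean square of $e$ by
$$(2+\sqrt{10}\,k)\operatorname{se}/\lambda\le4k\operatorname{se}/\lambda .$$
This proves (b).

Part (c) is trivial for $x<1$. For $x\ge1$, outside an event of probability $2\exp(-x^2/2)$,
$$|e|\le\operatorname{se}/\lambda+x\big(1+5k^{3/2}/\lambda\big)\operatorname{se}\le6k^{3/2}x\operatorname{se}/\lambda .$$
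This proves (c). ∎

For Corollary 4.2, let $\mathcal F_J$ be the backward deletion history at dimension $J$. It determines all the earlier labels and residuals. So the $\mathcal F_J$ increase as $J$ decreases, and $E(\Psi\mid\mathcal F_J)$ is a nonnegative martingale. By Doob's maximal inequality, the condition defining $\Gamma$ holds for all $J$ at once with probability at least $1-\delta$.

### Proof of Theorem 6.1

Let $O_J=(\varepsilon,\hat\mu_M-\hat\mu_J)$. Expanding the square gives Breiman's identity
$$\mathrm{ME}_J=\mathrm{RSS}_J-\mathrm{RSS}_M+\|H\varepsilon\|^2-2O_J .$$
With $r$ the residual at dimension $J$, we have $O_J=\|Hr\|^2-(\mu^*,Hr)$. So $O_J$ is $\mathcal F_J$-measurable.

Define
$$Z_J=E\big[(\varepsilon,Hy)-M\ \big|\ \mathcal F_J\big].$$
Since $(\varepsilon,\hat\mu_J)=\sum_{m\in\zeta_J}\xi_mb_m$, (A4) gives
$$Z_J=O_J+J+\sum_{m\in\zeta_J}u_mp_m-M .$$
Substituting,
$$\widehat{\mathrm{ME}}_J-\mathrm{ME}_J=\big(M-\|H\varepsilon\|^2\big)+2Z_J+2\sum_{m\in\zeta_J}u_m\big(W(g_m)-p_m\big).\tag{A9}$$

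The $C_p$ estimate satisfies (A9) with $W$ replaced by zero. The first two terms have mean zero, and $u_mp_m\ge0$. This proves (a).

For (b), the first term of (A9) has variance $2M$. The $Z_J$ form a martingale, so Doob's inequality gives
$$E\max_JZ_J^2\le4\operatorname{Var}(\varepsilon,Hy)=4(\|\mu^*\|^2+2M).$$

Since $0\le u_m\le|b_m|$, the vector of thresholds satisfies $\|u\|\le\|Hy\|/\sqrt\lambda$ at every $J$. The sum in (A9) is therefore bounded in absolute value by
$$\lambda^{-1/2}\|Hy\|\,\big(|Q_J|+\sqrt M\,B_J\big).$$
Here $B_J$ is the right side of (A5) with $\mathcal F=\mathcal F_J$, and
$$Q_J=\|u\|^{-1}\sum_{m\in\zeta_J}u_m\big[W(g_m)-E(W(g_m)\mid\mathcal F_J)\big],$$
with $Q_J=0$ if $u=0$.

By Lemma A1, $Q_J$ has mean zero and is sub-Gaussian with parameter $L/\sqrt\lambda$. Hence
$$E\max_JQ_J^2\le CL^2\log M/\lambda\le C\log^4M/\lambda .$$
By Doob's inequality and (A3),
$$M\,E\max_JB_J^2\le CM^2k^3\exp(-k/2)\le C .$$
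Finally $E\|Hy\|^2=\|\mu^*\|^2+M$, and the Cauchy–Schwarz inequality gives the bound in (b).

The statement about $\hat J$ follows from
$$\mathrm{ME}_{\hat J}\le\min_J\mathrm{ME}_J+2\max_J|\widehat{\mathrm{ME}}_J-\mathrm{ME}_J| .\qquad∎$$

### Proof of Proposition 2.1

Suppose a set $\Delta\subset\{1,\dots,n\}$ of size $d\le n/2$ has been deleted. The part of $x_0$ orthogonal to the other retained columns is
$$z=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt n}\sum_{i\in\Delta}e_i\Big).$$
The least squares coefficients are
$$b_0=(z,y)/\|z\|^2,\qquad b_i=y_i-b_0/\sqrt{2n}\quad(i\ge1,\ i\notin\Delta).$$

Replacing $y$ by $\mu^*$ shows that the target coefficient of $x_0$ is at least $3n$. The other targets all equal $n^2/(n+d)$, which lies in $[2n/3,\,n]$. Uniformly over submodels, each coefficient is within $2\|\varepsilon\|=O_P(\sqrt n)$ of its target, and each $v_m$ lies in $[1,2]$.

So with probability tending to one, all coefficients are positive throughout, variable $0$ is never deleted, and $g_0\ge n/2$. Among the other retained variables, the $v_i$ are equal by symmetry and $b_i-b_l=\varepsilon_i-\varepsilon_l$. They are therefore deleted in increasing order of $\varepsilon_i$.

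(a) At the end, $\Delta$ indexes the lower half of $\varepsilon_1,\dots,\varepsilon_n$. Thus $n^{-1}\sum_{i\in\Delta}\varepsilon_i\to-1/\sqrt{2\pi}$ in probability. The standard error of $b_0$ is $1/\|z\|$, and $\|z\|^2=3/4$. The standardized error is
$$(z,\varepsilon)/\|z\|=-(1+o_P(1))\sqrt{n/(3\pi)} .$$

(b) The polyhedral method fixes the label and the part of $y$ orthogonal to $z$. It inverts the conditional law of $T=(z,y)/\|z\|$. This is a truncated $N(\vartheta,1)$ law, where $\vartheta$ is the target in standard error units. Let $T_0$ be the observed value.

Raising $T$ by one raises $b_0$ by $1/\|z\|$, lowers each other retained coefficient by $1/(\|z\|\sqrt{2n})$, and leaves $r$ unchanged. By Theorem 3.2, the truncation set is $(T_0-w',\,T_0+w)$, where
$$w'=\|z\|\,g_0\to\infty,\qquad w=\|z\|\sqrt{2n}\ \min_{i\in\zeta,\ i\ge1}g_i .$$
By (3.2), the last minimum is the middle spacing of the ordered $\varepsilon_1,\dots,\varepsilon_n$, which is $O_P(1/n)$. Hence $w=O_P(n^{-1/2})$.

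Take a trial value $\vartheta=T_0+w+t/w$ with $t>0$ fixed. The variable $V=(T_0+w-T)/w$ then has density proportional to $\exp(-tv-w^2v^2/2)$ on $0<v<1+w'/w$. So the conditional tail probability satisfies
$$P_\vartheta(T>T_0)=P(V<1)\to1-\exp(-t).$$

This probability is increasing in $\vartheta$. The endpoints of the equal-tailed interval at level $1-\alpha$ therefore correspond to $t\to-\log(1-\alpha/2)$ and $t\to-\log(\alpha/2)$. Its length in standard errors is
$$(1+o_P(1))\ \frac1w\,\log\frac{2-\alpha}{\alpha}.$$
Since $w=O_P(n^{-1/2})$, this proves (b). ∎
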